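# Safely Learning Optimal Auctions: A Short Proof by Rescaling Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

How much auction theory is needed to trust a learned auction? Kher & Zampetakis (2025) gave a tester-learner pair for single-item auctions with $n$ bidders. The tester accepts inputs within Kolmogorov-Smirnov distance $\alpha$ of a regular distribution, and the learner earns a $1-O(\sqrt{n\alpha})$ fraction of the optimal revenue of every such distribution. Their analysis invokes a robust learning theorem of Guo et al. (2021), which holds most of the difficulty. We prove the same guarantee, for the same algorithms, from Bernstein's inequality and textbook facts about truthful auctions. The robust learning theorem is replaced by one affine change of quantiles and one use of concavity. The resulting loss is at most $2\sqrt{5n\alpha}$.

## 1. Introduction

Many guarantees in auction theory assume regular value distributions, an assumption that a seller holding only samples cannot verify. Building on the testable learning model of Rubinfeld & Vasilyan (2023), Kher & Zampetakis (2025) asked the seller to compete with every regular distribution near the input. Their main result, Theorem 6 of that paper, shows that $\tilde O(\log(1/\delta)/\alpha^2)$ samples suffice.

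The obstacle is that samples determine sale probabilities only up to an additive error, while the guarantee is multiplicative. A regular distribution can earn its optimal revenue at prices that almost never sell, and a small additive error erases those sales. The original proof passes this obstacle to Theorem 4.3 of Guo et al. (2021). This suggests the following question.

> *Question: Is there a **direct** reason why an additive error $\varepsilon$ in sale probabilities costs only an $O(\sqrt{n\varepsilon})$ fraction of the revenue?*

**Our Contribution.** We give such a reason. Set aside the top $\tau$ fraction of each bidder's quantiles. A bidder who lands there alone wins. If nobody lands there, run the old auction on rescaled quantiles. By regularity, this retains a $(1-\tau)^n$ fraction of the revenue. Every price that is offered now sells with probability at least $\tau$, so the additive error $\varepsilon$ becomes a relative error of at most $\varepsilon/\tau$. Taking $\tau=\sqrt{\varepsilon/n}$ gives the bound.

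### 1.1. Our Results

**(1) Stability of Optimal Revenue (Lemma 5).** If the sale probabilities of $n$ regular bidders drop by at most $\varepsilon<1/n$, a $(1-\sqrt{n\varepsilon})^2$ fraction of the optimal revenue remains. For one bidder this factor is exact (Lemma 7).

**(2) The Tester-Learner Guarantee (Theorem 6).** We prove the main theorem of Kher & Zampetakis (2025), with explicit constants, for arbitrary product inputs. These may be unbounded or irregular and may have atoms.

**Novelty of Results.** The simplification is the proof of Lemma 5 and its use in place of the robust learning theorem. It treats every $n$ at once, truncates no values, and never locates an optimal price or auction. Lemmas 1–4 are versions of known facts, which we prove so that all the work is visible. The argument also covers two details left implicit in the original: the tester's tolerance is smaller than $2\alpha$, and the learned distribution has an atom at zero.

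### 1.2. Related Works

Our proof draws on three lines of research.

**Learning auctions from samples.** Cole & Roughgarden (2014) posed the multi-bidder sample complexity question. Guo et al. (2019) resolved it by shading empirical quantiles, and our Lemma 4 is a two-sided form of their Lemmas 5 and 6. Guo et al. (2021) added the convex envelope of the link function and obtained loss $O(\sqrt{n\alpha})$ under corruption. Even for one bidder, their analysis splits into cases according to the link function at an optimal reserve. As we recall it, their multi-bidder argument truncates values and then uses revenue continuity for bounded distributions (Brustle et al., 2020). Lemma 1 appears in Guo et al. (2021), and the sandwich (5) below is also used by Kher & Zampetakis (2025).

**Rescaling quantiles.** The change of variables in Lemma 5 is the *top promotion* of Hartline & Taggart (2019), introduced for rank-based mechanisms. They show that it retains a $(1-(n-1)\tau)(1-\tau)$ fraction of the virtual surplus on a fixed regular distribution. We add the observation that it absorbs a Kolmogorov-Smirnov perturbation. We have not seen it used for this purpose.

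**Revenue monotonicity.** Lemma 3 is a form of the strong revenue monotonicity theorem of Devanur et al. (2016). To our recollection, the corrected fifth arXiv version of that paper also couples quantiles and compares payments with virtual values. We arrange the comparison using the threshold-plus-excess split familiar from prophet inequalities (Samuel-Cahn, 1984), and claim no novelty for it.

## 2. Preliminaries

### 2.1. Auction Model

One item is sold to $n$ bidders with independent nonnegative values. Bold letters denote product distributions. Mechanisms may be randomized, and are dominant strategy incentive compatible and individually rational. We write $Rev(M,\mathbf D)$ for expected revenue and $OPT(\mathbf D)$ for its supremum over mechanisms. Let $x^+=\max(x,0)$ and $1/0=\infty$.

For a distribution $D$, a price $v\ge0$ and a quantile $t\in(0,1]$, define
$$q^D(v)=\Pr_{X\sim D}[X\ge v],\qquad V^D(t)=\max\{v\ge 0:q^D(v)\ge t\},\qquad R^D(t)=tV^D(t),$$
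and set $R^D(0)=0$. Then
$$v\le V^D(t)\iff t\le q^D(v).\tag{1}$$
Throughout, $u_1,\dots,u_n,\theta$ are independent and uniform on $(0,1)$. By (1), $V^D(u_i)$ has distribution $D$.

### 2.2. Revenue-Optimal Auctions

**Definition 1** (Regularity). *A distribution $G$ is regular if $R^G$ is concave on $(0,1]$. A product is regular if its factors are.*

This includes every distribution with a density $f$ and nondecreasing virtual value $\phi(v)=v-q(v)/f(v)$, because $R'(t)=\phi(V(t))$ (Bulow & Roberts, 1989).

**Lemma 1** (Link Function). *If $G$ is regular, then $1/q^G$ is convex on $[0,\infty)$.*

We describe an auction by the quantile that each bidder must beat.

**Definition 2** (Threshold Rule). *A threshold rule $T$ consists of measurable functions $T_i=T_i(u_{-i},\theta)\in[0,1]$ such that $\sum_i\Pr_\theta[u_i<T_i]\le1$ for every $u$. Define*
$$W(\mathbf G)=\sup_T\sum_i\mathbb E\big[R^{G_i}(T_i)\big].$$

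**Lemma 2** (Revenue in Quantile Space). *Every product distribution satisfies $OPT(\mathbf G)\le W(\mathbf G)$.*

Since the learner produces atoms, we record exactly which properties of virtual values we need. A *ray* is a set $[p,\infty)$ or $(p,\infty)$ contained in $(0,\infty)$.

**Definition 3** (Myerson's Auction). *A virtual value function for $H$ is a nondecreasing $\phi$ on $[0,\infty)$ such that $\phi(0)=-\infty$, $\phi(v)\le v$, and*
$$\mathbb E_{w\sim H}[\phi(w)\mid w\in A]=\inf A\quad\text{for every ray $A$ of positive probability.}\tag{2}$$
*Given such functions for $H_1,\dots,H_n$, the auction $M_{\mathbf H}$ sells to the bidder with the highest nonnegative virtual value, if there is one. Ties follow any fixed order, and the winner pays the infimum of her winning bids.*

The convention $\phi(0)=-\infty$ just says that a zero bid never wins.

### 2.3. Revenue Monotonicity

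Write $\mathbf D\succeq\mathbf H$ if $q^{D_i}\ge q^{H_i}$ for all $i$.

**Lemma 3** (Strong Revenue Monotonicity). *If each $H_i$ has a virtual value function and $\mathbf D\succeq\mathbf H$, then $Rev(M_{\mathbf H},\mathbf D)\ge W(\mathbf H)$.*

Together with Lemma 2, the case $\mathbf D=\mathbf H$ confirms that $M_{\mathbf H}$ is optimal for $\mathbf H$. Lemmas 1–3 are proved in Appendix A.

### 2.4. Probability Metrics

Two product distributions are *$\alpha$-close* if $|q^{D_i}(v)-q^{G_i}(v)|\le\alpha$ for all $i$ and $v$. Equivalently, each pair of marginals has Kolmogorov-Smirnov distance at most $\alpha$.

We use Bernstein's inequality in the following form (Boucheron et al., 2013). If $B\sim\mathrm{Bin}(m,y)$ and $r>0$, each of the events $B\ge m(y+r)$ and $B\le m(y-r)$ has probability at most
$$\exp\left(-\frac{mr^2}{2y(1-y)+2r/3}\right).$$

## 3. Regularized Testable Learning

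We recall the requirements of Kher & Zampetakis (2025, Definitions 14 and 15).

**Definition 4** (Regularized Tester-Learner Pair). *A tester and a learner form an $m$-sample regularized pair with loss $\gamma$ if the following hold when they receive $m$ samples from any product distribution $\mathbf D$.*

- *Soundness: If the tester accepts with probability at least $1-\delta$, then with probability at least $1-\delta$ the learned mechanism $M$ satisfies $Rev(M,\mathbf D)\ge(1-\gamma)OPT(\mathbf G)$ for all regular $\mathbf G$ that are $\alpha$-close to $\mathbf D$.*
- *Completeness: If some regular $\mathbf G$ is $\alpha$-close to $\mathbf D$, the tester accepts with probability at least $1-\delta$.*

## 4. The Regularized Tester

Let $E_i$ be the empirical distribution of bidder $i$, and put
$$\ell=\frac{\ln(2mn/\delta)}m,\qquad r(x)=\sqrt{2\ell x(1-x)}+4\ell,\qquad c_i(v)=\alpha+r\big(q^{E_i}(v)\big).$$
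Write $\mathrm{Conv}$ for the greatest convex minorant on $[0,\infty)$. In this notation, the tester of Kher & Zampetakis (2025) is as follows.

> **Algorithm 1** (Regularized Tester)
>
> 1. For each $i$, set $\hat q_i(0)=1$ and $\hat q_i=(q^{E_i}-c_i)^+$ on $(0,\infty)$.
> 2. Set $\tilde q_i=1/\mathrm{Conv}(1/\hat q_i)$.
> 3. Return YES if $|\tilde q_i-q^{E_i}|\le c_i$ on the support of $E_i$ for every $i$. Otherwise return NO.

The analysis needs one fact about the samples, proved in Appendix B.

**Lemma 4** (Confidence Band). *With probability at least $1-\delta$,*
$$|q^{D_i}(v)-q^{E_i}(v)|\le r\big(q^{E_i}(v)\big)\quad\text{for all $i$ and $v$.}\tag{3}$$

## 5. Regularized Testable Learning for Optimal Auctions

Their learner lowers the quantiles once more.

> **Algorithm 2** (Regularized Learner)
>
> 1. Compute each $\tilde q_i$ as in Algorithm 1.
> 2. Define $E_i'$ by $q^{E_i'}(0)=1$ and $q^{E_i'}=(\tilde q_i-\alpha)^+$ on $(0,\infty)$.
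> 3. Return Myerson's auction $M_{\mathbf E'}$.

Claim 8 checks that the usual virtual values of $E'_i$ satisfy Definition 3. The main step of the analysis is the next lemma, proved in Appendix C.

**Lemma 5** (Quantile Shift). *Let $\mathbf G$ be regular and $0<\varepsilon<1/n$. If a product distribution $\mathbf H$ satisfies $q^{H_i}\ge q^{G_i}-\varepsilon$ for all $i$, then*
$$W(\mathbf H)\ge(1-\sqrt{n\varepsilon})^2\,W(\mathbf G).$$

We derive the main theorem from it in Appendix D.

**Theorem 6.** *Let $\mathbf D$ be any product distribution, let $\alpha,\delta\in(0,1)$, and suppose $m\ge8\alpha^{-2}\ln(2mn/\delta)$. With probability at least $1-\delta$, the following holds simultaneously for every regular $\mathbf G$ that is $\alpha$-close to $\mathbf D$: Algorithm 1 returns YES, and the output of Algorithm 2 satisfies*
$$Rev(M_{\mathbf E'},\mathbf D)\ge\big(1-2\sqrt{5n\alpha}\big)\,OPT(\mathbf G).$$
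*In particular, the algorithms form an $m$-sample regularized pair with loss $2\sqrt{5n\alpha}$.*

Every $m\ge16\alpha^{-2}\ln(32n/(\alpha^2\delta))$ meets the hypothesis. This is the sample size $\tilde\Omega(\log(1/\delta)/\alpha^2)$ of the original theorem.

## 6. A Single-Bidder Lower Bound

The loss in the original theorem must be read as $O(\sqrt{n\alpha})$, which is what its proof concludes. The following example rules out a loss of literally $\sqrt n\,\alpha$ or $\sqrt{n\alpha}$, since $2\sqrt\alpha-\alpha>\sqrt\alpha>\alpha$. It also shows that Lemma 5 is exact for $n=1$.

**Lemma 7.** *For $n=1$ and every $\alpha\in(0,1)$, there are a regular $G$ and an $\alpha$-close $D$ with $OPT(G)=1$ and $OPT(D)\le W(D)\le(1-\sqrt\alpha)^2$.*

*Proof.* Take $q^G(v)=1/(1+v)$, so that $R^G(t)=1-t$ and $OPT(G)=1$. Let $q^D=(q^G-\alpha)^+$ on $(0,\infty)$. Then $W(D)\le\sup_v vq^D(v)$, and
$$v\Big(\frac1{1+v}-\alpha\Big)=1+\alpha-\frac1{1+v}-\alpha(1+v)\le1+\alpha-2\sqrt\alpha.\qquad\square$$

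## 7. Conclusion

The proof uses regularity of the benchmark twice. Convexity of its link function traps the learned distribution in a narrow band, and concavity of its revenue curve makes it cheap to avoid prices that rarely sell. We leave open the best constant in Lemma 5 for $n\ge2$.

## Impact Statement

This work simplifies the analysis of existing algorithms, and we foresee no new societal effects from it.

# Appendix: Missing Proofs

## A. Proof of Lemmas 1, 2 and 3

*Proof of Lemma 1.* By (1), for $y\ge0$ and $t\in(0,1]$,
$$y\le R^G(t)\iff 1/q^G(y/t)\le1/t.$$
So the perspective map $(t,y)\mapsto(y/t,1/t)$ carries the convex set $\{0<t\le 1,\ 0\le y\le R^G(t)\}$ onto the epigraph of $1/q^G$. This map takes segments to segments, so the epigraph is convex. $\square$

*Proof of Lemma 2.* Take any mechanism $(x,p)$ and let $v_i=V^{G_i}(u_i)$. By the payment identity of Myerson (1981) and individual rationality, $x_i$ is nondecreasing in $v_i$ and
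$$p_i(v)\le v_ix_i(v)-\int_0^{v_i}x_i(s,v_{-i})\,ds=\mathbb E_\theta\big[\pi_i\mathbf 1\{x_i(v)>\theta\}\big],$$
where $\pi_i=\inf\{s\ge0:x_i(s,v_{-i})>\theta\}$.

Set $T_i=\Pr_{u_i}[x_i(v)>\theta]$. By monotonicity, $u_i<T_i$ implies $\theta<x_i(v)$. Since $\sum_ix_i\le1$, this makes $T$ a threshold rule. When $T_i>0$, we have $T_i\le q^{G_i}(\pi_i)$ and hence $\pi_i\le V^{G_i}(T_i)$. Averaging the display over $u$ gives $\mathbb E[p_i]\le\mathbb E[R^{G_i}(T_i)]$. $\square$

*Proof of Lemma 3.* Let $v_i=V^{D_i}(u_i)$ and $w_i=V^{H_i}(u_i)\le v_i$, and put $X_i=\phi_i(w_i)$. We run $M_{\mathbf H}$ on $v$ and show that
$$Rev(M_{\mathbf H},\mathbf D)\ge\mathbb E\big[\max_iX_i^+\big]\ge W(\mathbf H).$$

For the first inequality, fix $u_{-i}$ and let $z_i=\max_{j\ne i}\phi_j(v_j)^+$, with $z_i=0$ if $n=1$. The set $A$ of winning bids of bidder $i$ satisfies $\{\phi_i>z_i\}\subseteq A\subseteq\{\phi_i\ge z_i\}$. If $A$ is nonempty, it is a ray, and the price $p=\inf A$ is at least $z_i$ because $\phi_i(s)\le s$. By dominance and (2),
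$$(p-z_i)\Pr_{u_i}[v_i\in A]\ge(p-z_i)\Pr_{u_i}[w_i\in A]=\mathbb E_{u_i}\big[(X_i-z_i)^+\big].$$
So the expected payment of bidder $i$ is at least $\mathbb E[Y_i]$, where
$$Y_i=z_i\mathbf 1\{i\text{ wins}\}+(X_i-z_i)^+\ge0.$$
(When $A$ is empty, the payment and $Y_i$ both vanish.) If $i$ wins, then $Y_i=\max(z_i,X_i)\ge\max_jX_j^+$, since $X_j\le\phi_j(v_j)$. If nobody wins, then $\max_jX_j^+=0$. Summing over $i$ proves the first inequality.

For the second, we claim that every $t\in[0,1]$ satisfies
$$R^{H_i}(t)\le\mathbb E\big[X_i^+\mathbf 1\{u_i<t\}\big].$$
We may assume $t>0$ and $p=V^{H_i}(t)>0$. By (1) and (2), $X_i$ has average $p$ over $u_i\le q^{H_i}(p)$. It is nonincreasing in $u_i$ and $t\le q^{H_i}(p)$, so its average over $u_i<t$ is at least $p$, as claimed. A threshold $T_i$ is independent of $u_i$, so every threshold rule satisfies
$$\sum_i\mathbb E\big[R^{H_i}(T_i)\big]\le\mathbb E_u\Big[\sum_iX_i^+\Pr_\theta[u_i<T_i]\Big]\le\mathbb E\big[\max_iX_i^+\big].\qquad\square$$

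## B. Proof of Lemma 4

*Proof.* Fix $i$, and generate its samples by applying $V^{D_i}$ to $m$ independent uniform variables. Let $N(y)\sim\mathrm{Bin}(m,y)$ count the variables that are at most $y$. By (1), $mq^{E_i}(v)=N(q^{D_i}(v))$.

Suppose (3) fails at a point where $q^{E_i}(v)=x=k/m$, and write $r=r(x)$. Since $N$ is nondecreasing, one of the following occurs:

- $k<m$ and $N(y)\le k$, where $y=x+r<1$;
- $k>0$ and $N(y)\ge k$, where $y=x-r>0$.

As $k$ varies, these are at most $2m$ fixed events. For each of them,
$$2y(1-y)+2r/3\le2x(1-x)+4r\le r^2/\ell.$$
The first step uses $|y-x|=r$, and the second uses $2\ell x(1-x)=(r-4\ell)^2\le r(r-4\ell)$. By Bernstein's inequality, each event has probability at most $e^{-m\ell}=\delta/(2mn)$. A union bound over the events and the bidders finishes the proof. $\square$

## C. Proof of Lemma 5

This is the step that replaces Theorem 4.3 of Guo et al. (2021).

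*Proof.* Let $\tau=\sqrt{\varepsilon/n}$, so that $\varepsilon<\tau<1$. For $t\in[0,1]$, put $s=\tau+(1-\tau)t$. The hypothesis and (1) give $V^{H_i}(s-\varepsilon)\ge V^{G_i}(s)$. Therefore
$$R^{H_i}(s-\varepsilon)\ge\Big(1-\frac\varepsilon\tau\Big)R^{G_i}(s)\ge\Big(1-\frac\varepsilon\tau\Big)(1-\tau)R^{G_i}(t).\tag{4}$$
The first step uses $s\ge\tau$. The second is concavity between $t$ and $1$ together with $R^{G_i}(1)\ge0$, and is trivial for $t=0$.

Given a threshold rule $T$, let $u_j'=(u_j-\tau)/(1-\tau)$ and define
$$S_i(u_{-i},\theta)=\begin{cases}\tau+(1-\tau)\,T_i(u'_{-i},\theta)-\varepsilon&\text{if }u_j>\tau\text{ for all }j\ne i,\\0&\text{otherwise.}\end{cases}$$
Then $S$ is a threshold rule. Indeed, if some $u_j\le\tau$, only $S_j$ can be nonzero. Otherwise $u'\in(0,1)^n$, and $u_i<S_i$ implies $u_i'<T_i(u'_{-i},\theta)$.

The first case in the definition of $S_i$ has probability $(1-\tau)^{n-1}$. Conditioned on it, $u'_{-i}$ is uniform. So (4) gives
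$$\mathbb E\big[R^{H_i}(S_i)\big]\ge\Big(1-\frac\varepsilon\tau\Big)(1-\tau)^n\,\mathbb E\big[R^{G_i}(T_i)\big]\ge(1-\sqrt{n\varepsilon})^2\,\mathbb E\big[R^{G_i}(T_i)\big],$$
where we used $(1-\tau)^n\ge1-n\tau$ and $n\tau=\varepsilon/\tau=\sqrt{n\varepsilon}$. Sum over $i$ and take the supremum over $T$. $\square$

## D. Proof of Upper Bound for Testable Learning

We first check that Lemma 3 applies to the learner's auction.

**Claim 8.** *For every sample, each $E_i'$ is a distribution whose usual virtual values satisfy Definition 3.*

*Proof.* The function $x\mapsto(x-r(x)-\alpha)^+$ is convex, nonnegative and zero at $0$, hence nondecreasing. So $\hat q_i$ is a nonincreasing left-continuous step function. It is below $1$ on $(0,\infty)$ and positive exactly on some bounded interval $[0,a]$. Thus $g=\mathrm{Conv}(1/\hat q_i)$ is infinite beyond $a$, and on $[0,a]$ it is continuous and piecewise linear, with $g(0)=1$ and positive slopes.

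Let $b=\max\{v:g(v)\le1/\alpha\}$. Then $q=q^{E_i'}$ equals $1/g-\alpha$ on $(0,b]$ and vanishes beyond $b$. So $E_i'$ is a distribution with density $f=g'/g^2$ on $(0,b)$ and no atoms except at $0$ and $b$. Here $g'$ is either one-sided derivative. On $(0,b)$, the virtual value is
$$\phi(v)=v-\frac{q(v)}{f(v)}=v-\frac{g(v)(1-\alpha g(v))}{g'(v)}\le v.$$
It has derivative $2\alpha g>0$ on each linear piece of $g$, and it jumps upward where $g'$ does. Set $\phi(0)=-\infty$. For positive $v\ge b$, take any nondecreasing extension with $b\le\phi(v)\le v$.

It remains to check (2). Since $(vq)'=-\phi f$, a ray $A$ with infimum $p<b$ satisfies
$$\mathbb E\big[\phi(w)\mathbf 1\{w\in A\}\big]=\int_p^b\phi f\,dv+b\,q(b)=p\Pr[w\in A].$$
The only other ray that can have positive probability is $[b,\infty)$, on which $\phi(w)=b$ almost surely. $\square$

The main theorem now follows.

*Proof of Theorem 6.* By Lemma 4, the event (3) has probability at least $1-\delta$. Assume it holds, and let $\mathbf G$ be any regular distribution that is $\alpha$-close to $\mathbf D$.

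The triangle inequality gives $|q^{G_i}-q^{E_i}|\le c_i$, so $\hat q_i\le q^{G_i}$. By Lemma 1, $1/q^{G_i}$ is a convex minorant of $1/\hat q_i$. The greatest such minorant is $1/\tilde q_i$, and hence
$$q^{E_i}-c_i\le\hat q_i\le\tilde q_i\le q^{G_i}\le q^{E_i}+c_i.\tag{5}$$
In particular, Algorithm 1 returns YES.

Next, $\ell\le\alpha^2/8$ gives $r(x)\le\alpha/4+\alpha^2/2\le\alpha$, so $c_i\le2\alpha$. By (5), $q^{G_i}-4\alpha\le\tilde q_i\le q^{G_i}$. Consequently, on $(0,\infty)$,
$$q^{G_i}-5\alpha\le q^{E_i'}\le(q^{G_i}-\alpha)^+\le q^{D_i}.$$
At $0$, all three distributions have quantile $1$. So $\mathbf D\succeq\mathbf E'$ and $q^{E'_i}\ge q^{G_i}-5\alpha$ everywhere.

If $5n\alpha\ge1$, the revenue bound holds because payments are nonnegative. Otherwise, Lemma 3 (with Claim 8), Lemma 5 and Lemma 2 give, in turn,
$$Rev(M_{\mathbf E'},\mathbf D)\ge W(\mathbf E')\ge\big(1-\sqrt{5n\alpha}\big)^2\,W(\mathbf G)\ge\big(1-2\sqrt{5n\alpha}\big)\,OPT(\mathbf G).$$

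The event (3) does not depend on $\mathbf G$, so these conclusions hold for all such $\mathbf G$ at once. This proves completeness and soundness whenever such a $\mathbf G$ exists. If none exists, both requirements of Definition 4 are vacuous. $\square$
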